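# Beyond the Row-Sum Condition: Sharp Row-Wise Guarantees for Nonconvex Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the factors of a low-rank matrix is usually run without regularization. Cui and Xu (2026) proved row-wise linear convergence for general losses, provided that the average absolute noise in every row and column is at most one quarter of the local curvature. We determine what can replace this condition. For arbitrary noise, the exact threshold for a dimension-free bound is one. Above it, the iteration still contracts in a suitable $\ell_p$ norm, at a cost in row-wise accuracy that is unavoidable. For noise with independent entries and an initialization independent of it, the condition can be deleted. For a well-conditioned $n\times n$ problem of bounded rank, this raises the admissible noise level by a factor of order $\sqrt{n/\log n}$, up to the information-theoretic limit. We also treat initializations that depend arbitrarily on the data. All bounds hold at every iteration. The main tool is a deterministic covering bound for the iterates that can be reached by changing one row of the data.

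## 1 Introduction

Low-rank models describe networks, test responses and preferences by attaching a latent vector to each row and column of a data matrix. These vectors are often of individual interest, so a useful guarantee should control the worst row as well as the average one.

We estimate a rank-$r$ matrix $X^*=U^*V^{*\top}\in\mathbb R^{n\times q}$ from a twice continuously differentiable random loss $\mathcal L$. Write $Z=(U,V)$ and $\mathcal G(Z)=\nabla\mathcal L(UV^\top)$. The algorithm is

$$
U^{t+1}=U^t-\frac{\eta}{q}\mathcal G(Z^t)V^t,\qquad V^{t+1}=V^t-\frac{\eta}{n}\mathcal G(Z^t)^\top U^t. \tag{1}
$$

It has no projection and no balancing penalty. Many losses have curvature only while the rows stay bounded, so row-wise control is also needed to prove convergence.

The most general result we know is Theorem 4 of Cui and Xu [5], which extends the noiseless analysis of [10]. Its row-wise part assumes

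$$
\bar\Delta_\infty\le \alpha\sigma_{\min}/4. \tag{2}
$$

Here $\alpha$ is the curvature of the loss, $\sigma_{\min}=\sigma_r(X^*)/\sqrt{nq}$, and $\bar\Delta_\infty$ bounds the average absolute gradient noise in each row and column. Such row sums also appear in deterministic eigenvector perturbation theory [8]. For the squared loss, (2) asks that a typical noise entry be smaller than a typical signal entry, although estimation remains possible when it is almost $\sqrt n$ times larger. A remark in Appendix C of [5] relaxes the constant for the local minimizer in the symmetric model, using a Neumann series. For the iterates, [5] avoids (2) only in a Bernoulli model, over a finite horizon, and by assuming $n+q$ leave-one-out initializers whose construction is left open.

Leave-one-out arguments are the standard way to handle larger noise in specific models [1, 4, 11, 15]. The closest result is that of Huang and Gu [9] for exponential families. It uses a particular leave-one-out stable initializer, a finite horizon and a polylogarithmically reduced step size, and it requires a signal $(\log(n\vee q))^{5r/2+2}$ times the spectral threshold. It also covers sparse sampling, unknown intercepts and inference, which we do not address. See [13] for related work on removing projections in network models.

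We strengthen the row-wise part of [5, Theorem 4] in three ways.

1. **Arbitrary noise.** We replace (2) by a bound on any $\ell_p$ operator norm, $2\le p\le\infty$. The constant $1/4$ can be raised to any number below $1$ and to no number above $1$. Beyond this threshold the error is amplified by a factor that we identify.
2. **Independent noise.** No row-sum condition is needed on a component of the noise whose entries are independent given the initialization. The theorem allows nonseparable losses, the full step size, every aspect ratio and an infinite horizon. For well-conditioned problems of bounded rank, its error and noise threshold are optimal, including the logarithm.
3. **Data-dependent initialization.** We give guarantees that hold simultaneously for all starting points in a neighborhood. In the Bernoulli model of [5], the leave-one-out assumption can simply be dropped when the degree is polynomial, and it cannot when the degree is subpolynomial. Logarithmic degree suffices if the initializer uses a small fraction of the entries.

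Section 2 states the main theorem. Section 3 treats data-dependent initialization, lower bounds and examples, and Section 4 concludes. The appendices contain the proofs.

**Notation.** Let $N=n\vee q$, $m=n\wedge q$ and $\ell_\delta=\log(N/\delta)$, where $0<\delta<1/2$. For $Z=(U,V)$ with rows $u_i,v_j$, set

$$
|Z|_p=\Big(\frac1n\sum_i\|u_i\|^p+\frac1q\sum_j\|v_j\|^p\Big)^{1/p}.
$$

Thus $|Z|_\infty$ is the largest row norm, and $N^{-1/p}|Z|_\infty\le|Z|_p\le2^{1/p}|Z|_\infty$. For invertible $G$, put $Z\cdot G=(UG,VG^{-\top})$. As in [5], let $\operatorname{dist}_2(Z)=|Z\cdot G-Z^*|_2$ and $\operatorname{dist}_\infty(Z)=|Z\cdot G-Z^*|_\infty$, where $G$ minimizes the first expression. Our bounds hold for every minimizer.

The truth is balanced: $U^{*\top}U^*/n=V^{*\top}V^*/q$. We write $\sigma=\sigma_{\min}$, $\kappa=\sigma_1(X^*)/\sigma_r(X^*)$, $\tau=|Z^*|_2/\sqrt2$ and $\omega=|Z^*|_\infty$. Then $\sqrt{\kappa\sigma}\le\tau\le\omega\wedge\sqrt{r\kappa\sigma}$. Unless stated otherwise, $C,c,c_0$ are positive absolute constants, with $c_0$ sufficiently small.

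## 2 Optimization beyond the Row-Sum Condition

### 2.1 A Warm-up under a Linear Recursion

For $M\in\mathbb R^{n\times q}$, define $\mathcal A_MZ=(MV/q,\,M^\top U/n)$, and let $\|M\|_{(p)}$ be the operator norm of $\mathcal A_M$ with respect to $|\cdot|_p$. Then $\|M\|_{(2)}=\|M\|/\sqrt{nq}$, while $\|M\|_{(\infty)}$ is the largest average absolute entry of a row or column. Both formulas are unchanged for complex rows. The Riesz–Thorin theorem for Hilbert-space-valued functions [3, Theorem 5.1.2] therefore gives

$$
\|M\|_{(p)}\le\|M\|_{(2)}^{2/p}\,\|M\|_{(\infty)}^{1-2/p},\qquad 2\le p\le\infty. \tag{3}
$$

For motivation, suppose that the error $E^t=Z^t-Z^*$ followed the recursion

$$
E^{t+1}=(1-\eta\mu)E^t-\eta\mathcal A_ME^t-\eta\mathcal A_MZ^*,
$$

with curvature $\mu$ and noise $M$. Condition (2) makes this a contraction in $|\cdot|_\infty$. However, it contracts in $|\cdot|_p$ whenever $\|M\|_{(p)}<\mu$, and (3) allows a large $p$ when the spectral norm is small. Related uses of $\ell_p$ norms and of powers of the noise appear in [7, 16].

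Alternatively, the last two terms add up to $-\eta\mathcal A_MZ^t$. If $M$ has independent entries, each row of this would be small for a fixed $Z^t$. We will show that, as $t$ and the $i$th row of the data vary, the iterates lie in $O(\sqrt N)$ small balls determined by the other rows. A union bound over the centers then replaces the leave-one-out sequences.

### 2.2 Asymmetric Model

Fix $\epsilon\in(0,1]$ and let $\mathcal D=\{Z:\operatorname{dist}_2(Z)\le\epsilon\tau,\ \operatorname{dist}_\infty(Z)\le\epsilon\omega\}$. For a direction $E=(E_U,E_V)$, put $P_ZE=E_UV^\top+UE_V^\top$. Split the gradient as $\mathcal G=\bar{\mathcal G}+\tilde{\mathcal G}$, where $\bar{\mathcal G}=\mathbb E\mathcal G$.

**Assumption 1.** There are $\beta\ge\alpha>0$ such that, for all $Z\in\mathcal D$ and all $E$,

$$
\alpha\|P_ZE\|_F^2\le\nabla^2\mathcal L(UV^\top)[P_ZE,P_ZE]\le\beta\|P_ZE\|_F^2.
$$

If the $i$th row of $E_U$ is zero, then for all $h\in\mathbb R^r$,

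$$
\big|\nabla^2\mathcal L(UV^\top)[e_i(Vh)^\top,P_ZE]\big|\le\beta\|Vh\|\,\|E_Vu_i\|.
$$

The same holds with the roles of rows and columns exchanged.

**Assumption 2.** There is $\Lambda\ge\beta$ such that, for all $Z\in\mathcal D$,

$$
\|\bar{\mathcal G}(Z)\|\le\Lambda\|UV^\top-X^*\|_F,\qquad \|\bar{\mathcal G}(Z)\|_{2\to\infty}\le\Lambda\|UV^\top-X^*\|_{2\to\infty}.
$$

The second bound also holds for the transposes.

Both follow from the hypotheses of [5, Theorem 4], with $\Lambda$ the maximum of $\beta$ and the two Lipschitz constants used there. The next assumption singles out an independent part $W$ of the noise.

**Assumption 3.** Conditionally on a $\sigma$-field $\mathcal F_0$,

$$
\mathcal L(X)=\mathcal L_0(X)+\sum_{i,j}\ell_{ij}(X_{ij};\xi_{ij}),
$$

where $\mathcal L_0$ is fixed and the $\xi_{ij}$ are independent. Each $W_{ij}$ is a centered function of $\xi_{ij}$ with $\mathbb E|W_{ij}|^k\le\frac12k!\,\nu^2b^{k-2}$ for all integers $k\ge2$.

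This always holds with $W=0$, $\nu=b=0$, $\mathcal L_0=\mathcal L$ and $\mathcal F_0$ containing all the randomness. We call this the *deterministic case*.

Let $\mathcal N(Z)=\tilde{\mathcal G}(Z)-W$ be the remaining noise, and put $\mu=\alpha\sigma$. For $p\in[2,\infty]$ and $\gamma\in(0,1]$, our noise conditions are

$$
\sup_{Z\in\mathcal D}\|\tilde{\mathcal G}(Z)\|_{(2)}\vee\|W\|_{(2)}\le\Delta_2,\qquad
|\mathcal A_{\mathcal N(Z^*)}Z^*|_\infty\le\Delta_\infty\omega,\qquad
\sup_{Z\in\mathcal D}\|\mathcal N(Z)\|_{(p)}\le(1-\gamma)\mu. \tag{4}
$$

The initialization condition is that, for some orthogonal $O$,

$$
|Z^0\cdot O-Z^*|_2\le\tfrac12\phi\tau,\qquad |Z^0\cdot O-Z^*|_\infty\le\tfrac12\psi\omega. \tag{5}
$$

Throughout, $0<\eta\le\{10(\alpha+\beta)\kappa\sigma\}^{-1}$ and $\rho=1-\gamma\eta\mu/3$. Define

$$
\Gamma=(2N)^{1/p},\qquad
\chi=\frac{\Lambda\tau}{\alpha}\sqrt{\frac\kappa\sigma},\qquad
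\Delta_W=\nu\sqrt{\frac{\ell_\delta}m}+\frac{b\ell_\delta}m,\qquad
e_*=\frac{\Delta_\infty+\Delta_W+\chi\Delta_2}{\mu}.
$$

Note that $\kappa\Lambda/\alpha\le\chi\le\kappa\sqrt r\,\Lambda/\alpha$.

**Theorem 1 (Asymmetric and Noisy).** *Suppose that Assumption 3 holds, that $Z^0$ is $\mathcal F_0$-measurable, and that*

$$
\Gamma\psi\le\epsilon/2,\qquad \chi\phi\le c_0\gamma\psi,\qquad \Gamma e_*\le c_0\gamma\epsilon. \tag{6}
$$

*Let $\mathcal E$ be the event on which Assumptions 1–2, (4) and (5) hold. On $\mathcal E$, outside an event of probability at most $\delta$, the iterates (1) converge to a stationary point, and for all $t\ge0$,*

$$
\operatorname{dist}_2(Z^t)\le\Big(\rho^t\phi+\frac{8\Delta_2}{\mu}\Big)\tau,\qquad
\operatorname{dist}_\infty(Z^t)\le\Gamma\Big(\rho^t\psi+\frac{Ce_*}{\gamma}\Big)\omega. \tag{7}
$$

*In the deterministic case there is no exceptional event, and $Z^0$ may depend arbitrarily on the data.*

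To recover the row-wise part of [5, Theorem 4], take $W=0$, $p=\infty$ and $\gamma=3/4$. Then $\Gamma=1$, and the step size and rate agree with theirs. When $\Lambda=O(\beta)$, as in both of their examples, their scaling conditions imply (6) and $e_*\le2\Delta_\infty/\mu$.

More generally, let $\bar\Delta_\infty\ge\sup_{\mathcal D}\|\tilde{\mathcal G}\|_{(\infty)}$, $K=\bar\Delta_\infty/\mu$ and $\theta=\Delta_2/\mu$. If $K<1$, the deterministic case applies with $\gamma=1-K$ and $\Gamma=1$. If $K\ge1$ and $\theta\le1-\gamma$, then by (3) it applies with

$$
\Gamma=(2N)^{1/p},\qquad \frac1p=\frac{\log\{K/(1-\gamma)\}}{2\log(K/\theta)}. \tag{8}
$$

In particular, $\Gamma$ is bounded whenever $K$ is bounded and $\theta$ is polynomially small.

At the other extreme, if $\tilde{\mathcal G}=W$, the last two conditions in (4) hold trivially. We may take $\Gamma=\gamma=1$, and no bound on the row sums remains.

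## 3 Data-Dependent Initialization and Sharpness

When $W\ne0$, Theorem 1 does not allow the initializer to see $W$. The next theorem allows any dependence and keeps the same limiting error.

**Theorem 2 (Arbitrary Initialization).** *Suppose that Assumption 3 holds and $e_*\le c_0\epsilon$. Consider the event on which Assumptions 1–2 hold and (4) holds with exponent $\infty$ and $\gamma=1/2$. On this event, outside an event of probability at most $\delta$, the following hold simultaneously for all $Z^0$.*

*(a) General losses. Suppose that $\sup_{\mathcal D}\|\tilde{\mathcal G}\|_{(p)}\le\mu/2$ for some $p\in[2,\infty]$, and let $\Gamma=(2N)^{1/p}$. If (5) holds with $\Gamma\psi\le\epsilon/2$ and $\chi\phi\le c_0\psi$, then for all $t$,*

$$
\operatorname{dist}_\infty(Z^t)\le C\{\Gamma\rho^t(\psi+e_*)+e_*\}\omega.
$$

*(b) Entrywise convex losses. Suppose that $\mathcal L(X)=\sum_{i,j}\ell_{ij}(X_{ij})$, with $0\le\ell_{ij}''\le\beta$ on $\mathbb R$ and $\ell_{ij}''\ge\alpha$ on $[-4B\omega,4B\omega]$ for some $B\ge\omega$. Let $\bar\nu$ be the largest root mean square of a row or column of $\mathcal G(Z^*)$. If (5) holds with $\psi\omega/2=B$, $\chi\phi\le c_0\epsilon$ and $\bar\nu(\phi+\Delta_2/\mu)\tau\le c_0\mu B$, then for all $t$,*

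$$
\operatorname{dist}_\infty(Z^t)\le C(\sqrt N\rho^t+e_*)\omega.
$$

*In both cases the first bound in (7) holds, and $U^tV^{t\top}$ converges to a matrix that does not depend on $Z^0$.*

Part (b) needs no row-wise accuracy at the start: the initial row errors may exceed the true rows in size.

For the lower bounds, take $r=1$ and $\mathcal L(X)=\frac12\|X-X^*-\Xi\|_F^2$, with noise $\tilde{\mathcal G}=-\Xi$. In (a) and (b), let $n=q$ and $U^*=V^*=\mathbf 1$, so that $\mu=\chi=\tau=\omega=1$.

**Theorem 3 (Lower Bounds).**

*(a) Let $h\ge2$ and $k\ge1$ be integers, let $0<\vartheta\le1/10$, and put $g=\vartheta\sqrt h$. There are $n\in[2h^k,4h^k]$ and a centered $\Xi$ with*

$$
\|\Xi\|_{(2)}\le3\vartheta,\qquad |\mathcal A_\Xi Z^*|_\infty=\vartheta,\qquad \|\Xi\|_{(p)}\le gh^{-1/p}+3\vartheta\quad(2\le p\le\infty),
$$

*such that every stationary point with $\operatorname{dist}_2(Z)\le1/4$ satisfies*

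$$
\operatorname{dist}_\infty(Z)\ge\frac\vartheta2\Big(\frac g{1+2\vartheta^2}\Big)^k.
$$

*(b) Let the $\Xi_{ij}$ be independent $N(0,\nu^2)$ with $1\le\nu\le c\sqrt n$. Let $\eta=1/20$ and $0<\phi\le c$. With probability tending to one, some $Z^0$ with $|Z^0-Z^*|_2=|Z^0-Z^*|_\infty=\phi/2$ gives $\operatorname{dist}_\infty(Z^1)\ge\nu\phi/160$.*

*(c) Let the $\Xi_{ij}$ be independent $N(0,\nu^2)$, and let $N\ge8$. For every estimator $\hat Z$ there is a rank-one truth with $\sigma\ge1$ and $\omega\le2$ such that, with probability at least $1/2$,*

$$
\operatorname{dist}_\infty(\hat Z)\ge\tfrac12\min\big\{1,\tfrac\nu4\sqrt{\log N/m}\big\}.
$$

Part (a) has two consequences. First, fix $4<p<\infty$, take $k=1$ and $\vartheta=h^{1/p-1/2}/4$, and let $h\to\infty$. Theorem 1 applies with $\gamma=1/2$ and $e_*=4\vartheta$, and the limit has error at least $c\Gamma e_*$. So the bound (7) is attained.

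Second, fix $K>1$ and a small $\vartheta$, take $h=\lfloor(K/\vartheta-3)^2\rfloor$, and let $k\to\infty$. The row sums are at most $K\mu$, and $\Delta_2,\Delta_\infty$ are arbitrarily small constants. Nevertheless, the error grows at least like $N^\zeta$, where $\zeta\sim\log K/\{2\log(K/\vartheta)\}$ as $\vartheta\to0$. So the threshold $K=1$ is exact, and $\zeta$ matches the exponent in (8) as $\gamma,\vartheta\to0$.

We end the section with three examples, verified in Appendix C.

**Example 1 (Additive noise).** Let $\mathcal L(X)=\bar{\mathcal L}(X)+\langle W,X\rangle$, where $\bar{\mathcal L}$ is any deterministic loss satisfying Assumptions 1–2. Let $W$ have independent centered entries of sub-Gaussian norm at most $\nu$, and assume $\ell_\delta\le m$. For an independent initialization, Theorem 1 holds with $\Gamma=1$ and

$$
e_*\asymp\frac{\nu(\chi+\sqrt{\ell_\delta})}{\mu\sqrt m}.
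$$

For constant $\chi$ and $\epsilon$, this allows $\nu\le c\mu\sqrt{m/\ell_\delta}$. In comparison, (2) forces $\nu\lesssim\mu$ for Gaussian noise. Theorem 3(c) shows that our error and threshold are optimal in order for $\delta=1/N$.

If $n=q$ and $\nu\ge\mu$, Theorem 2(a) covers arbitrary initializations with $\Gamma\asymp\nu/\mu$. Theorem 3(b) shows that this transient amplification does occur.

**Example 2 (Sparse Bernoulli responses).** Let the $y_{ij}$ be independent Bernoulli variables with log-odds $\alpha_0+X^*_{ij}$, where $\alpha_0\le0$ is known. Use the scaled likelihood

$$
\mathcal L(X)=e^{-\alpha_0}\sum_{i,j}\{\log(1+e^{\alpha_0+X_{ij}})-y_{ij}X_{ij}\},
$$

with $\alpha=e^{-4\omega^2}/4$, $\beta=e^{4\omega^2}$ and $\gamma=1/2$. The degree scale is $d=me^{\alpha_0}$.

**Theorem 4 (Bernoulli Model).** *Here constants may depend on a lower bound for $\sigma$ and an upper bound for $\omega$, and in (a) also on $\varepsilon$. Suppose that $d\ge C\ell_\delta$, $\psi\le c$ and $\phi\le c\psi$. With probability at least $1-\delta$, condition (5) implies*

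$$
\operatorname{dist}_\infty(Z^t)\le C\big(\rho^t\psi+\sqrt{\ell_\delta/d}\big)\quad\text{for all }t\ge0
$$

*in each of the following cases:*

*(a) $d\ge N^\varepsilon$ for a fixed $\varepsilon>0$, and $Z^0$ is arbitrary;*

*(b) $Z^0$ depends only on a fixed set of entries containing at most a fraction $c$ of each row and column. Gradient descent still uses all entries.*

*Conversely, let $n=q\to\infty$, $U^*=V^*=\frac14\mathbf 1$ and $\log n\ll d=n^{o(1)}$. For any fixed $\phi,\psi>0$ and fixed step size, with probability tending to one, some $Z^0$ satisfying (5) gives $\sup_t\operatorname{dist}_\infty(Z^t)\ge\omega/3$.*

**Example 3 (Weak logistic signals).** Take $\alpha_0=0$ in Example 2 and let the signal shrink, with $\omega\le1$ and $\omega^2=O(\sigma)$. Suppose that $\sigma\ge C\sqrt{\ell_\delta/m}$. By Theorem 2(b), every initialization with $\phi\le c$ and row errors at most $1/\omega$ converges linearly to relative row-wise error $O(\sigma^{-1}\sqrt{\ell_\delta/m})$. In this fully observed model, the factor $(\log N)^{5r/2+2}$ in the signal requirement of [9] becomes $\sqrt{\log N}$. Neither a row-wise refinement step nor stability of the initializer is needed.

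## 4 Conclusion

Row sums of the noise govern gradient descent when the noise or the initialization is adversarial, and the $\ell_p$ operator norm measures their effect. When the noise entries and the initialization are independent, row sums play no role. Our results are local and, as in [5], take the initialization as given. We do not claim that the dependence on rank and conditioning through $\chi$ is optimal.

## References

1. E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48, 2020.
2. A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
3. J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.
4. J. Chen, D. Liu and X. Li. Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization. arXiv:1901.06116.
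5. C. Cui and G. Xu. Convexity in disguise: A theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446.
6. S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
7. J. Eldridge, M. Belkin and Y. Wang. Unperturbed: Spectral analysis beyond Davis–Kahan. *ALT*, 2018.
8. J. Fan, W. Wang and Y. Zhong. An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. *JMLR* 18, 2018.
9. C. Huang and Y. Gu. From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.
10. C. Ma, Y. Li and Y. Chi. Beyond Procrustes: Balancing-free gradient descent for asymmetric low-rank matrix sensing. *IEEE Trans. Signal Process.* 69, 2021.
11. C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20, 2020.
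12. I. Pinelis and A. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30, 1986.
13. Y. Tian, J. Sun and Y. He. Bridging theory and practice: Statistical inference for latent space models of networks. arXiv:2605.08677.
14. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
15. X. Zhang, S. Chen, J. Li, X. Pang and M. Gong. Global convergence analysis of vanilla gradient descent for asymmetric matrix completion. arXiv:2508.09685.
16. Y. Zhong. Eigenvector under random perturbation: A nonasymptotic Rayleigh–Schrödinger theory. arXiv:1702.00139.

## Appendix A. Proofs of the Upper Bounds

The iteration contracts except along the symmetry $Z\mapsto Z\cdot G$, and in those directions the difference of two trajectories is almost conserved. Section A.1 records these facts, which are proved in Appendix D. Section A.2 uses them to obtain the covering bound and Theorem 1. Section A.3 compares an arbitrary trajectory with the one started at $Z^*$.

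### A.1 Preliminaries

The iteration commutes with orthogonal transformations, so we assume $O=I$. Let $f(Z)=\mathcal L(UV^\top)/(nq)$, and take derivatives in the inner product of $|\cdot|_2$. Then (1) reads $Z^{t+1}=Z^t-\eta\nabla f(Z^t)$, and

$$
\nabla f(Z)=\mathcal A_{\mathcal G(Z)}Z,\qquad
\nabla^2f(Z)=\mathcal K(Z)+\mathcal A_{\mathcal G(Z)},\qquad
\langle E,\mathcal K(Z)E'\rangle=\frac{\nabla^2\mathcal L[P_ZE,P_ZE']}{nq}.
$$

Set $c_1=10^{-3}$, $R=c_1\gamma\epsilon\tau/\chi$, and

$$
\mathcal C=\{Z:|Z-Z^*|_2\le R,\ |Z-Z^*|_\infty\le\epsilon\omega/2\}.
$$

We will use $\tau/\chi\le\sqrt\sigma$ and $\Lambda\sqrt{\kappa\sigma}=\mu\chi/\tau$ repeatedly. Let $s_0\ge|Z^0-Z^*|_2$ and $s_1=\Delta_2\tau/\mu$. The lemmas below require only Assumptions 1–2, the first bound in (4), and

$$
s_0\vee s_1\le R/1000. \tag{9}
$$

In Theorems 1 and 2, (9) holds with $s_0=\phi\tau/2$ once $c_0\le10^{-6}$.

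Let $\Pi$ be the orthogonal projection onto $\{(U^*A,-V^*A^\top):A\in\mathbb R^{r\times r}\}$. Call $E$ *horizontal* if $|\Pi E|_2\le|E|_2/4$. Define the bilinear map

$$
J(Z,E)=U^\top E_U/n-E_V^\top V/q.
$$

Up to transposition, $J(Z,Z-Z^*)$ is the matrix inside the benign regularizer of [5]. The first lemma is a version of the alignment lemma in [5, 10].

**Lemma 1.** *If $|Y-Z^*|_2\le\sqrt\sigma/3$, then $G\mapsto|Y\cdot G-Z|_2$ attains its minimum for every $Z$. Each minimizer satisfies*

$$
|Y\cdot G-Y|_2\le2|Y-Z|_2,\qquad \|G^{\pm1}-I\|\le\frac{3|Y-Z|_2}{\sqrt\sigma},\qquad J(Y\cdot G,Z-Y\cdot G)=0.
$$

*In particular, if $|Z-Z^*|_2\le R$, then*

$$
\operatorname{dist}_\infty(Z)\le1.01|Z-Z^*|_\infty+3\chi\omega|Z-Z^*|_2/\tau. \tag{10}
$$

*Hence $\mathcal C\subset\mathcal D$.*

Call a closed convex set $\mathcal S$ with $\mathcal C\subset\mathcal S\subset\{|Z-Z^*|_2\le R\}$ *regular* if, for all $Z\in\mathcal S$ and all horizontal $E$,

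$$
0\preceq\mathcal K(Z)\preceq2.1\beta\kappa\sigma I,\qquad
\|\mathcal G(Z)\|_{(2)}\le\frac\mu{100},\qquad
\langle E,\mathcal K(Z)E\rangle\ge0.9\mu|E|_2^2.
$$

Below, $H$ and $H_t$ denote averages of $\nabla^2f$ over segments in a regular set.

**Lemma 2.** *The set $\mathcal C$ is regular. In any regular set, $\|H\|\le3\beta\kappa\sigma$ and $\|I-\eta H\|\le1.01$. For horizontal $E$, $|(I-\eta H)E|_2\le(1-\eta\mu/2)|E|_2$.*

A *path* is either an initial piece of a trajectory lying in a set that is regular for its loss, or a constant sequence in such a set.

**Lemma 3.** *Every path has $|\cdot|_2$-length at most $8c_1\sqrt\sigma$. If $D^t$ is the difference of two paths, possibly for different losses, then for $k\le t$,*

$$
|\Pi(D^t-D^k)|_2\le18c_1\max_{k\le j\le t}|D^j|_2.
$$

The second statement is a two-trajectory analogue of the conservation of balance [6].

**Lemma 4.** *Let $S=\max_{t\le T}|E^t|_2$ and $x,y\ge0$. Suppose that $|E^0|_2\le y$ and, for $t<T$,*

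$$
|E^{t+1}|_2\le|(I-\eta H_t)E^t|_2+\eta\mu x,\qquad |\Pi E^t|_2\le y+18c_1S.
$$

*Then $S\le5y+2x$.*

**Lemma 5.** *Let $\mathcal S$ be regular.*

*(a) If $Z^0,\dots,Z^T\in\mathcal S$, then $|Z^t-Z^*|_2\le5s_0+3s_1$ for $t\le T+1$.*

*(b) If all iterates lie in $\mathcal S$, they converge to a stationary point $Z^\infty$. There is $Z^\sharp=Z^*\cdot G\in\mathcal C$ such that*

$$
\|G^{\pm1}-I\|\le\frac{15(s_0+s_1)}{\sqrt\sigma},\qquad |Z^\infty-Z^\sharp|_2\le3s_1,\qquad |Z^t-Z^\infty|_2\le\rho^t(1.1s_0+4s_1).
$$

*(c) In (b), suppose that $\hat Z$ is stationary, $|\hat Z-Z^*|_2\le3s_1$ and $|\hat Z-Z^*|_\infty\le\epsilon\omega/4$. Then $Z^\infty=\hat Z\cdot G'$ for some $G'$ with $\|G'^{\pm1}\|\le1.01$.*

**Lemma 6.** *On $\mathcal C$ we can write $\nabla^2f=\mathcal K_{\rm d}+\mathcal B+\mathcal A_{\tilde{\mathcal G}}$. Here $\mathcal K_{\rm d}$ acts separately on each row by a symmetric matrix with spectrum in $[(1-\gamma/2)\mu,\,1.1\beta\kappa\sigma]$, and $|\mathcal BE|_\infty\le5\mu\chi\omega|E|_2/\tau$.*

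*Let bars denote averages over a segment of $\mathcal C$, which may depend on $t$. Suppose that for $t\le T$,*

$$
E^{t+1}=E^t-\eta(\bar{\mathcal K}_{\rm d}+\bar{\mathcal B}+\mathcal A_{M_t})E^t-\eta F^t, \tag{11}
$$

*where $\|M_t\|_{(p)}\le(1-\gamma)\mu$, $|F^t|_\infty\le\mu y\omega$ and $\chi|E^t|_2\le(\rho^tx+y)\tau$, with $x,y\ge0$. Then for $t\le T+1$,*

$$
|E^t|_p\le\rho^t|E^0|_p+C\gamma^{-1}(\rho^tx+y)\omega.
$$

### A.2 Proof of Theorem 1

Condition on $\mathcal F_0$, so that $Z^0$ is fixed. By (5), (6) and (9), $Z^0\in\mathcal C$. Steps 1 and 2 are not needed when $W=0$.

*Step 1: changing one row of the data.* Consider two realizations of $\xi$ in $\mathcal E$ that differ only in row $i$. Suppose that their trajectories $Z^t$ and $Y^t$ lie in $\mathcal C$ for $t\le T$. We claim that

$$
\max_{t\le T}|Z^t-Y^t|_2\le\varrho:=19\chi\omega/\sqrt n. \tag{12}
$$

The difference $D^t=Z^t-Y^t$ satisfies $D^0=0$ and

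$$
D^{t+1}=(I-\eta H_t)D^t-\eta\mathcal A_{M_t}Y^t,
$$

where $M_t$ is the difference of the two loss gradients at $Y^t$. By Assumption 3, $M_t$ is supported on row $i$. By regularity, $\|M_t\|_{(2)}\le\mu/50$.

Let $Q$ be the projection that sets the $i$th row of the first factor to zero, and put $E^t=QD^t$. Since both trajectories lie in $\mathcal C$, we have $|D^t-E^t|_2\le\omega/\sqrt n$. Only the second factor of $\mathcal A_{M_t}Y^t$ survives $Q$, and it involves only the $i$th row of $Y^t$. Hence

$$
|Q\mathcal A_{M_t}Y^t|_2\le2\omega\|M_t\|_{(2)}/\sqrt n.
$$

Because $Q(D^t-E^t)=0$,

$$
E^{t+1}=Q(I-\eta H_t)E^t-\eta QH_t(D^t-E^t)-\eta Q\mathcal A_{M_t}Y^t.
$$

As $\|H_t\|\le3\beta\kappa\sigma\le3\chi\mu$, the first hypothesis of Lemma 4 holds with $x=4\chi\omega/\sqrt n$. Lemma 3 gives

$$
|\Pi E^t|_2\le\omega/\sqrt n+18c_1(S+\omega/\sqrt n),
$$

so the second holds with $y=2\omega/\sqrt n$. Thus $S\le18\chi\omega/\sqrt n$, and (12) follows.

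*Step 2: covering the reachable iterates.* Fix the data outside row $i$. Let $\mathcal T_i$ be the set of all iterates $Z^t$, taken over all values of row $i$ for which $\mathcal E$ holds and all $t$ for which $Z^0,\dots,Z^t\in\mathcal C$.

Take finitely many points of $\mathcal T_i$, and consider the trajectory of the one with the largest time index. By (12), each of the points is within $\varrho$ of an iterate on this path. By Lemma 3, the path has length at most $8c_1\sqrt\sigma\le\sqrt n\varrho$. Cutting it by arc length splits the points into at most $\sqrt n+1$ groups of diameter at most $3\varrho$.

Consequently, a subset of $\mathcal T_i$ with pairwise distances above $3\varrho$ has at most $2\sqrt N$ points. A maximal such subset is a $3\varrho$-net of $\mathcal T_i$. It lies in $\mathcal C$ and does not depend on the realized row $i$.

We use Bernstein's inequality in Hilbert space [12]. If the $\zeta_j$ are independent and centered, with $\sum_j\mathbb E\|\zeta_j\|^k\le\frac12k!A_1^2A_2^{k-2}$ for all $k\ge2$, then

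$$
\mathbb P\Big(\Big\|\sum_j\zeta_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2A_1^2+2A_2x}\Big). \tag{13}
$$

For a net point $Y$, apply this to $(\mathcal A_WY)_i$ with $A_1=2\nu\omega/\sqrt q$ and $A_2=2b\omega/q$. It gives $\|(\mathcal A_WY)_i\|\le C\Delta_W\omega$ except with probability $\delta/(4N^2)$. Moreover, on $\mathcal E$, if $|Z-Y|_2\le3\varrho$, then

$$
\|(\mathcal A_W(Z-Y))_i\|\le\sqrt n\,\Delta_2\cdot3\varrho=57\chi\Delta_2\omega.
$$

Take a union bound over the net and integrate over the other rows. The net need not be chosen measurably, since it is used only to bound each section of the event that (14) below fails in row $i$. The same argument applies to columns, with $q$ in place of $n$.

A union bound over rows and columns shows that, on $\mathcal E$ and outside an event of probability at most $\delta$,

$$
|\mathcal A_WZ^t|_\infty\le C\mu e_*\omega\quad\text{whenever }Z^0,\dots,Z^t\in\mathcal C. \tag{14}
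$$

The rest of the proof is deterministic.

*Step 3: the iterates stay in $\mathcal C$.* Suppose that $Z^0,\dots,Z^T\in\mathcal C$. Let $Z^\sharp=Z^*\cdot G$ be any point of $\mathcal C$ with $\|G^{\pm1}\|\le2$, and put $E^t=Z^t-Z^\sharp$. We have $\mathcal G(Z^\sharp)=\mathcal G(Z^*)=\mathcal N(Z^*)+W$. Integrating the Hessian from $Z^\sharp$ to $Z^t$ therefore gives (11), where $M_t$ is the average of $\mathcal N$ over this segment and

$$
F^t=\mathcal A_{\mathcal N(Z^*)}Z^\sharp+\mathcal A_WZ^t.
$$

By (4) and (14), $\|M_t\|_{(p)}\le(1-\gamma)\mu$ and $|F^t|_\infty\le C\mu e_*\omega$.

First take $G=I$. By Lemma 5(a), Lemma 6 applies with $x=0$ and $y=C(\chi\phi+e_*)$. Together with (6), it yields

$$
|Z^{T+1}-Z^*|_\infty\le\Gamma\Big\{\frac\psi2+\frac{C(\chi\phi+e_*)}\gamma\Big\}\omega\le\Big(\frac14+Cc_0\Big)\epsilon\omega. \tag{15}
$$

Lemma 5(a) also gives $|Z^{T+1}-Z^*|_2\le R$. Hence $Z^{T+1}\in\mathcal C$, and by induction all iterates lie in $\mathcal C$.

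*Step 4: error contraction.* Now take $Z^\sharp=Z^*\cdot G$ from Lemma 5(b). Then $\|G^{\pm1}\|\le1.01$, and

$$
|E^t|_2\le1.1\rho^ts_0+7s_1,\qquad |E^0|_\infty\le(\psi/2+8\chi\phi+15e_*)\omega.
$$

Lemma 6 with $x=\chi\phi$ and $y=Ce_*$ gives

$$
|E^t|_\infty\le\Gamma\{\rho^t(\psi/2+C\chi\phi/\gamma)+Ce_*/\gamma\}\omega.
$$

Both distances are unchanged when $Z^t$ is replaced by $Z^t\cdot G^{-1}=Z^*+E^t\cdot G^{-1}$. This gives the first bound in (7). The second follows from (10) and $\chi\phi\le c_0\gamma\psi$. ∎

### A.3 Proof of Theorem 2

Let $Y^t$ be the trajectory started at $Z^*$. Apply the preceding proof to it, with $\phi=\psi=0$, exponent $\infty$ and $\gamma=1/2$. The exceptional event of this one trajectory is the only one we exclude. By (15) and Lemma 5,

$$
|Y^t-Z^*|_\infty\le Ce_*\omega\le\epsilon\omega/8,\qquad |Y^t-Z^*|_2\le3s_1.
$$

Its limit $\hat Z$ is stationary and obeys the same bounds. Also $|\nabla f(Z^*)|_\infty\le C\mu e_*\omega$, by (4) and (14) at $t=0$.

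Suppose that a trajectory $Z^t$ stays in a regular set. Lemma 5(b) gives the first bound in (7), as in Step 4. Lemma 5(c) gives

$$
Z^t\cdot G'^{-1}-Z^*=(Z^t-Z^\infty)\cdot G'^{-1}+(\hat Z-Z^*).
$$

By (10),

$$
\operatorname{dist}_\infty(Z^t)\le C|Z^t-Z^\infty|_\infty+C(\rho^t\chi\phi+e_*)\omega. \tag{16}
$$

It remains to keep $Z^t$ in a regular set and to bound $|Z^t-Z^\infty|_\infty$.

*Part (a).* Suppose that $Z^0,\dots,Z^T\in\mathcal C$. The difference $E^t=Z^t-Y^t$ satisfies $E^{t+1}=(I-\eta H_t)E^t$ for $t\le T$. Lemmas 3 and 4 give $|E^t|_2\le5s_0$. Apply Lemma 6 with $M_t$ the average of $\tilde{\mathcal G}$, and with $F^t=0$, $x=0$ and $y=3\chi\phi$. It gives

$$
|E^t|_p\le0.6\cdot2^{1/p}\psi\omega,\qquad t\le T+1.
$$

Thus $|Z^{T+1}-Z^*|_\infty\le(0.3+1/8)\epsilon\omega$. With Lemma 5(a), this shows that all iterates lie in $\mathcal C$.

Letting $t\to\infty$ in the same bounds gives $|Z^0-Z^\infty|_p\le C(\psi+e_*)\omega$. Now apply Lemma 6 to $Z^t-Z^\infty$, with $F^t=0$, $y=0$ and $x=C(\chi\phi+e_*)$, as Lemma 5(b) permits. We obtain

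$$
|Z^t-Z^\infty|_\infty\le C\Gamma\rho^t(\psi+e_*)\omega,
$$

and (16) proves (a).

*Part (b).* We first show that $\mathcal S=\{|Z-Z^*|_2\le R,\ |Z-Z^*|_\infty\le B\}$ is regular. The first two requirements follow from $0\le\ell_{ij}''\le\beta$, exactly as in the proof of Lemma 2.

For the third, call a row of $Z\in\mathcal S$ *heavy* if its error exceeds $\omega$. Let $Z^{\rm h}$ keep the heavy rows and set the others to zero. The norm of a heavy row is at most twice its error, so $|Z^{\rm h}|_2\le2R$. All rows have norm at most $2B$, and rows that are not heavy have norm at most $2\omega$. Thus $\ell_{ij}''(u_i^\top v_j)\ge\alpha$ unless both $u_i$ and $v_j$ are heavy. On those exceptional entries, $P_ZE$ agrees with $P_{Z^{\rm h}}E$. By (17) and (18) below, for horizontal $E$,

$$
\langle E,\mathcal K(Z)E\rangle\ge\alpha(0.968\sqrt\sigma-3R)^2|E|_2^2\ge0.9\mu|E|_2^2.
$$

So $\mathcal S$ is regular.

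Next, the diagonal block $q^{-1}\sum_j\ell_{ij}''v_jv_j^\top$ of $\mathcal K$ has eigenvalues at least $\alpha(\sqrt\sigma-3R)^2\ge\mu/2$, as we see by dropping the heavy $v_j$. The same holds for the column blocks. By Cauchy–Schwarz,

$$
\big|(\mathcal K-\mathcal K_{\rm d}+\mathcal A_{\mathcal G(Z)-\mathcal G(Z^*)})E\big|_\infty\le6\beta\sqrt{\kappa\sigma}B|E|_2,\qquad
|\mathcal A_{\mathcal G(Z^*)}E|_\infty\le\bar\nu|E|_2.
$$

If $Z^0,\dots,Z^t\in\mathcal S$, expanding the gradient about $Z^*$ and using Lemma 5(a) gives

$$
|Z^{t+1}-Z^*|_\infty\le(1-\eta\mu/2)B+\eta\{6c_1\mu B+\bar\nu(5s_0+3s_1)+C\mu e_*\omega\}\le B.
$$

Hence all iterates lie in $\mathcal S$. Lemma 5(b) gives $|Z^t-Z^\infty|_\infty\le\sqrt N\rho^t\omega$, and (16) proves (b). ∎

## Appendix B. Proof of Theorem 3

*Part (a).* Partition the indices into sets $S_0,\dots,S_k$ with $|S_j|=2h^j$. Let $w_j$ equal $+1$ on half of $S_j$, $-1$ on the other half, and $0$ elsewhere. Define

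$$
T=\sum_{j<k}\frac{w_jw_{j+1}^\top}{|S_{j+1}|},\qquad A_0=g(T+T^\top),\qquad A=A_0+\frac\vartheta n(w_k\mathbf 1^\top+\mathbf 1w_k^\top).
$$

Let $\Xi=\pm nA$ with a fair sign. Replacing each $w_j$ by $(-1)^{k-j+1}w_j$ turns $A$ into $-A$, so it suffices to treat the plus sign.

The terms of $T$ have disjoint row supports and disjoint column supports. Hence $\|T\|_{p\to p}=h^{-1/p}$ and $\|T^\top\|_{p\to p}=h^{-1+1/p}\le h^{-1/2}$. The last term of $A$ has norm at most $2\vartheta$ on every $\ell_p$, and at most $\vartheta$ on $\ell_2$ because $w_k\perp\mathbf 1$. Also $A\mathbf 1=\vartheta w_k$. This proves the noise bounds and $\|A_0\|\le2\vartheta$.

The matrix $M=\mathbf 1\mathbf 1^\top/n+A$ has top eigenvalue $\lambda\ge1$, and its other eigenvalues have modulus at most $0.3$. The top eigenvector is not orthogonal to $\mathbf 1$, since $\|A_0\|<1$. Write it as $\mathbf 1+y$ with $y\perp\mathbf 1$. The eigenvalue equation gives

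$$
y=\vartheta(\lambda I-A_0)^{-1}w_k,\qquad \lambda=1+\vartheta w_k^\top y/n\le1+2\vartheta^2.
$$

We have $A_0w_j=gw_{j-1}+(g/h)w_{j+1}$, where $w_{-1}=w_{k+1}=0$. All these coefficients are nonnegative. The Neumann series therefore shows that the coefficient of $w_0$ in $y$ is at least $\vartheta g^k/\lambda^{k+1}$.

Let $(u,v)$ be an optimally aligned stationary point with $\operatorname{dist}_2\le1/4$. Stationarity gives $M^2u=(\|u\|\|v\|/n)^2u$, and $\|u\|\|v\|/n\ge9/16>0.3$. Hence $u=\bar u(\mathbf 1+y)$, where $\bar u=\mathbf 1^\top u/n\ge3/4$. The row-wise error is at least half the difference between the two entries of $u$ on $S_0$. It is thus at least $\frac34\vartheta g^k/\lambda^{k+1}$, which proves (a).

*Part (b).* Let $w$ be the difference of the first two rows of $\Xi$. With probability tending to one, $\|w\|_1\ge n\nu$ and $\|\Xi\|\le3\nu\sqrt n$. Take $u^0=\mathbf 1$ and $v^0=\mathbf 1\pm(\phi/2)\operatorname{sign}(w)$, choosing the sign to agree with that of $w^\top\mathbf 1$. Then

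$$
|u^1_1-u^1_2|=\eta|w^\top v^0|/n\ge\eta\phi\nu/2.
$$

For small $c$ we have $|Z^1-Z^*|_2\le1/6$, so the alignment scalar is at least $1/2$ by Lemma 1. Hence $\operatorname{dist}_\infty(Z^1)\ge\eta\phi\nu/8$.

*Part (c).* By symmetry assume $n\ge q$, and put $x=\min\{1,\frac\nu4\sqrt{\log n/q}\}$. Consider the $n$ balanced truths

$$
U^*=\mathbf 1+xe_k,\qquad V^*=\frac{\|U^*\|}{\sqrt n}\mathbf 1,\qquad k=1,\dots,n.
$$

Their pairwise Kullback–Leibler divergences are at most $2x^2q/\nu^2\le(\log n)/8$. By Fano's inequality, every test for $k$ has average error probability at least $1-1/8-\log2/\log n\ge1/2$. If $\operatorname{dist}_\infty(\hat Z)<x/2$, the entry of $\hat U$ with the largest modulus identifies $k$. This proves (c). ∎

## Appendix C. Proof of Examples

### C.1 Example 1

Here $\mathcal N=0$, and Assumption 3 holds with both moment parameters at most $C\nu$. With probability at least $1-\delta$, we have $\|W\|\le C\nu(\sqrt N+\sqrt{\ell_\delta})$ by [14, Theorem 4.4.5], and $\|W\|_{(\infty)}\le C\nu$ by Bernstein's inequality. We may therefore take $\Delta_2=C\nu/\sqrt m$ and $\bar\Delta_\infty=C\nu$. This gives the stated $e_*$. When $n=q$, formula (8) with $\gamma=1/2$ gives $\Gamma=2^{1+1/p}K\asymp\nu/\mu$.

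### C.2 Proof of Theorem 4

Take $\epsilon=1$. On $\mathcal D$, all entries of $UV^\top$ lie in $[-4\omega^2,4\omega^2]$. On this interval, the second derivative $e^x/(1+e^{\alpha_0+x})^2$ of each summand lies in $[\alpha,\beta]$. Assumptions 1–2 with $\Lambda=\beta$ follow from Cauchy–Schwarz and the mean value theorem.

The noise $\tilde{\mathcal G}_{ij}=e^{-\alpha_0}(\mathbb Ey_{ij}-y_{ij})$ does not depend on $Z$. Its entries are bounded by $e^{-\alpha_0}$ and have variance at most $Ce^{-\alpha_0}$.

We use the following consequence of [2, Corollary 3.12 and Remark 3.13]. Suppose that a matrix has independent centered entries bounded by $b$, and that its row and column variance sums are at most $s^2$. Then its norm is at most $C(s+b\sqrt{\ell_\delta})$ with probability at least $1-\delta$.

Let $\Omega$ be a fixed set containing at most a fraction $\pi$ of each row and column, and let $\tilde{\mathcal G}_\Omega$ be the restriction of the noise to $\Omega$. The bound just quoted, inequality (13) and the Chernoff bound give, with probability at least $1-\delta/4$,

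$$
\|\tilde{\mathcal G}_\Omega\|_{(2)}\le\frac C{\sqrt d},\qquad
|\mathcal A_{\tilde{\mathcal G}_\Omega}Z^*|_\infty\le C\sqrt{\frac{\ell_\delta}d},\qquad
\|\tilde{\mathcal G}_\Omega\|_{(\infty)}\le C\Big(\pi+\frac{\ell_\delta}d\Big).
$$

*Part (a).* Use the deterministic case, with $\Omega$ the set of all entries. We may take a constant $K\ge1$ and $\theta=K/\sqrt d$. Then (8) gives $\Gamma\le2(2K)^{1/\varepsilon}$. Also $e_*\le C\sqrt{\ell_\delta/d}$, so Theorem 1 applies.

*Part (b).* Let $\Omega$ be the set used by the initializer, and let $\mathcal F_0$ be generated by its entries. Take $W=\tilde{\mathcal G}_{\Omega^c}$, so that $\mathcal N=\tilde{\mathcal G}_\Omega$. Apply the display to $\Omega$ and to $\Omega^c$. For small $\pi$ and $d\ge C\ell_\delta$, we get $\|\mathcal N\|_{(\infty)}\le\mu/2$ and $e_*\le C\sqrt{\ell_\delta/d}$. Theorem 1 applies with $\Gamma=1$.

*The converse.* View $(y_{ij})$ as a bipartite graph. Its expected degrees are $(e^{1/16}+o(1))d$, so with probability tending to one all degrees lie in $[d,2d]$. With $\delta=1/n$, the display above also gives $\Delta_2=o(1)$ and $|\nabla f(Z^*)|_\infty=o(1)$.

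Put $x=(\psi\wedge1)\omega/2$ and fix $k$ with $(1+\eta/2)^kx>\omega/2$. Let $B_j$ be the ball of radius $j$ about a fixed vertex. Let $E^0=Z^0-Z^*$ equal $x$ on $B_k$ and zero elsewhere. Since $|B_k|\le(k+1)(2d)^k=o(n)$, we have $|E^0|_2=o(1)$. Thus (5) holds, and so does (9) with $s_0=|E^0|_2$.

Up to and including the first exit from $\mathcal C$, Lemma 5(a) gives $|E^t|_2=o(1)$, where $E^t=Z^t-Z^*$. Before that exit, the decomposition in Lemma 6 gives, uniformly over vertices $a$,

$$
E_a^{t+1}=(1-\eta\lambda_{a,t})E_a^t+\frac\eta d\sum_{a'\sim a}E_{a'}^t+o(1),\qquad 0\le\lambda_{a,t}\le1.1\beta\sigma\le0.1.
$$

Here $\eta\lambda_{a,t}\le1$ and all degrees are at least $d$. By induction, $E^t\ge(1+\eta/2)^tx$ on $B_{k-t}$ until the exit. The exit therefore occurs by time $k$.

At the exit, $|E^t|_2=o(1)$, so $|E^t|_\infty>\omega/2$. The alignment scalar is $1+o(1)$ by Lemma 1. Hence $\operatorname{dist}_\infty(Z^t)\ge\omega/3$ for large $n$. ∎

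### C.3 Example 3

Take $B=1/\omega$, $\epsilon=1$, $\alpha=e^4/(1+e^4)^2$, $\beta=\Lambda=1/4$ and $W=\tilde{\mathcal G}$. Then $\bar\nu\le1$ and $\chi=O(1)$. Example 1 gives $e_*=O(\sigma^{-1}\sqrt{\ell_\delta/m})$. Since $\tau\omega=O(\sigma)$, the conditions of Theorem 2(b) hold once $\phi$ and $e_*$ are small enough, depending only on the bound for $\omega^2/\sigma$.

## Appendix D. Proof of Technical Lemmas

We first collect some algebra. The maps $P$ and $J$ are bilinear, with

$$
\|P_ZE\|_F/\sqrt{nq}\le|Z|_2|E|_2,\qquad \|J(Z,E)\|_F\le|Z|_2|E|_2. \tag{17}
$$

Direct computation gives $J(Z,\nabla f(Z))=0$ and $\langle E,(UA,-VA^\top)\rangle=\langle J(Z,E),A\rangle$. Also $|(U^*A,-V^*A^\top)|_2\ge\sqrt\sigma\|A\|_F$.

The map $P_{Z^*}$ vanishes on the range of $\Pi$. If $\Pi E=0$, then $J(Z^*,E)=0$, and the cross term in $\|P_{Z^*}E\|_F^2/(nq)$ equals $2\|U^{*\top}E_U/n\|_F^2\ge0$. It follows that, for every $E$,

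$$
|\Pi E|_2\le\|J(Z^*,E)\|_F/\sqrt\sigma,\qquad \|P_{Z^*}E\|_F/\sqrt{nq}\ge\sqrt\sigma\,|E-\Pi E|_2. \tag{18}
$$

Since $R\le c_1\sqrt\sigma$, (17) and (18) imply

$$
|Z-Z^*|_2\le R\ \text{ and }\ J(Z,E)=0\quad\Longrightarrow\quad E\text{ is horizontal}. \tag{19}
$$

Finally, if $|Z-Z^*|_2\le R$, the singular values of $U/\sqrt n$ and $V/\sqrt q$ lie in $[\sqrt\sigma-R,\,1.001\sqrt{\kappa\sigma}]$.

### D.1 Proof of Lemma 1

Any $G$ that does at least as well as $I$ satisfies $|Y\cdot G-Y|_2\le2|Y-Z|_2$. Both normalized factors of $Y$ have smallest singular value at least $2\sqrt\sigma/3$. This gives the bounds on $G-I$ and $G^{-1}-I$. The sublevel set is therefore a compact set of invertible matrices, and a minimizer exists.

Differentiating along $G(I+xA)$ at $x=0$ gives the identity for $J$. For (10), align $Z$ to $Z^*$ and write

$$
Z\cdot G-Z^*=(Z-Z^*)\cdot G+(Z^*\cdot G-Z^*).\qquad ∎
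$$

### D.2 Proof of Lemma 2

Assumption 1 and the singular value bounds give $0\preceq\mathcal K\preceq2.1\beta\kappa\sigma I$. Since $UV^\top-X^*=P_{(Z+Z^*)/2}(Z-Z^*)$, Assumption 2 and (9) give

$$
\|\mathcal G(Z)\|_{(2)}\le\Delta_2+2\Lambda\sqrt{\kappa\sigma}R\le\mu/100.
$$

A horizontal $E$ has $|E-\Pi E|_2\ge0.968|E|_2$. By (17) and (18),

$$
\langle E,\mathcal KE\rangle\ge\alpha(0.968\sqrt\sigma-R)^2|E|_2^2\ge0.9\mu|E|_2^2.
$$

Thus $\mathcal C$ is regular.

In any regular set, $H$ is within $\mu/100$ in operator norm of an average $\bar{\mathcal K}$, and $0\preceq\eta\bar{\mathcal K}\preceq0.21I$. For horizontal $E$,

$$
|(I-\eta\bar{\mathcal K})E|_2^2\le|E|_2^2-1.79\eta\langle E,\bar{\mathcal K}E\rangle\le(1-1.6\eta\mu)|E|_2^2.
$$

The three bounds on $H$ follow. ∎

### D.3 Proof of Lemma 3

Let $Z^0,\dots,Z^T$ be a piece of a trajectory in a regular set, and put $g^t=\nabla f(Z^t)$. Then $g^{t+1}=(I-\eta H_t)g^t$, and $g^t$ is horizontal by (19). Hence $|g^{t+1}|_2\le(1-\eta\mu/2)|g^t|_2$. Contraction of the gradient is also used in [9].

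The remaining length $L_t=\sum_{t\le j<T}\eta|g^j|_2$ is thus at most $2|g^t|_2/\mu$. Each step decreases $f$ by at least $\eta|g^t|_2^2/2$. Therefore

$$
L_0^2\le2\sum_{t<T}\eta|g^t|_2L_t\le\frac4\mu\sum_{t<T}\eta|g^t|_2^2\le\frac8\mu\{f(Z^0)-f(Z^T)\}.
$$

Since $|\nabla f(Z^*)|_2\le\sqrt2\mu s_1$, we have $|\nabla f|_2\le4\beta\kappa\sigma R$ on the regular set, whose diameter is at most $2R$. It follows that $L_0^2\le64(\beta\kappa/\alpha)R^2\le64c_1^2\sigma$.

Now let $D^t=Z^t-Y^t$ for two paths, and put $\Theta_t=J(Y^t,D^t)$. We have $J(Z^t,Z^{t+1}-Z^t)=J(Y^t,Y^{t+1}-Y^t)=0$, whatever the losses are. Bilinearity gives

$$
\Theta_{t+1}-\Theta_t=J(Y^{t+1}-Y^t,D^{t+1})-J(D^t,Z^{t+1}-Z^t).
$$

Summing and using the length bound,

$$
\|\Theta_t-\Theta_k\|_F\le16c_1\sqrt\sigma\max_{k\le j\le t}|D^j|_2.
$$

Moreover, $\|\Theta_j-J(Z^*,D^j)\|_F\le c_1\sqrt\sigma|D^j|_2$ for each $j$. The claim follows from (18). ∎

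### D.4 Proof of Lemma 4

If $S=|E^0|_2$, there is nothing to prove. Otherwise $S=|E^{t+1}|_2$ for some $t<T$. If $E^t$ is horizontal, then $S\le(1-\eta\mu/2)S+\eta\mu x$, so $S\le2x$. If it is not, then $|E^t|_2\le4|\Pi E^t|_2$, and

$$
S\le4.04(y+18c_1S)+x.
$$

This also gives $S\le5y+2x$. ∎

### D.5 Proof of Lemma 5

*Part (a).* The error $E^t=Z^t-Z^*$ satisfies $E^{t+1}=(I-\eta H_t)E^t-\eta\nabla f(Z^*)$ for $t\le T$. Apply Lemma 3 with the constant path $Z^*$. Then apply Lemma 4 up to time $T+1$, with $x=\sqrt2s_1$ and $y=s_0$.

*Parts (b) and (c).* By Lemma 3, the trajectory has finite length. It therefore converges to a stationary point $Z^\infty\in\mathcal S$. Put $D^t=Z^t-Z^\infty$ and $S_t=\max_{j\ge t}|D^j|_2$. Then $D^{t+1}=(I-\eta H_t)D^t$. Lemma 3, with its later time tending to infinity, gives $|\Pi D^t|_2\le18c_1S_t$.

We claim that $S_t=|D^t|_2$. Otherwise $0<S_t=|D^{j+1}|_2$ for some $j\ge t$. If $D^j$ is horizontal, then $S_t\le(1-\eta\mu/2)S_t$. If it is not, then $S_t\le4.04\cdot18c_1S_t$. Both are impossible. Hence every $D^t$ is horizontal, and $|D^t|_2\le\rho^t|D^0|_2$.

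Let $Y$ be either $Z^*$ or $\hat Z$, and align it to $Z^\infty$ by Lemma 1. By (a) and (9), $|Y-Z^\infty|_2\le R/50$. The bounds of Lemma 1 then give $\|G^{\pm1}\|\le1.01$ and $Y\cdot G\in\mathcal C$. By (19), $E=Z^\infty-Y\cdot G$ is horizontal. Since $Z^\infty$ is stationary,

$$
E=(I-\eta H)E-\eta\nabla f(Y\cdot G),
$$

and so $|E|_2\le2|\nabla f(Y\cdot G)|_2/\mu$.

For $Y=\hat Z$, the right side vanishes, because $\hat Z\cdot G$ is also stationary. This proves (c).

For $Y=Z^*$, put $Z^\sharp=Z^*\cdot G$. We get $|Z^\infty-Z^\sharp|_2\le2\Delta_2|Z^\sharp|_2/\mu\le3s_1$, and Lemma 1 gives the stated bound on $G$.

It remains to bound $|D^0|_2$. Put $E'=Z^\sharp-Z^*$. Since $Z^\sharp$ also factorizes $X^*$, we have $P_{Z^*}E'=-E_U'E_V'^\top$. By (18), Lemma 1 and $|E'|_2\le R$,

$$
|E'-\Pi E'|_2\le|E'|_2^2/\sqrt\sigma\le2c_1(5s_0+3s_1).
$$

As $D^0$ is horizontal,

$$
|D^0|_2\le1.04|D^0-\Pi D^0|_2\le1.04\{s_0+2c_1(5s_0+3s_1)+3s_1\}\le1.1s_0+4s_1.\qquad ∎
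$$

### D.6 Proof of Lemma 6

Following the row-wise decomposition in [5], let $\mathcal K_{\rm d}$ be the block diagonal part of $\mathcal K$, and put $\mathcal B=\mathcal K-\mathcal K_{\rm d}+\mathcal A_{\bar{\mathcal G}}$. Apply Assumption 1 to directions supported on a single row. This places the spectrum of each block between $\alpha(\sqrt\sigma-R)^2\ge(1-\gamma/2)\mu$ and $1.1\beta\kappa\sigma$.

The second part of Assumption 1 and Assumption 2 give, respectively,

$$
\|((\mathcal K-\mathcal K_{\rm d})E)_i\|\le\beta\frac{\|V\|}{\sqrt q}\|u_i\|\,|E|_2\le2\beta\sqrt{\kappa\sigma}\,\omega|E|_2,
$$

$$
\|(\mathcal A_{\bar{\mathcal G}}E)_i\|\le\frac\Lambda{\sqrt q}\|UV^\top-X^*\|_{2\to\infty}|E|_2\le3\Lambda\sqrt{\kappa\sigma}\,\omega|E|_2.
$$

The same bounds hold for the rows of the second factor. This proves the bound on $\mathcal B$.

The operator $I-\eta\bar{\mathcal K}_{\rm d}$ acts row by row, so its norm in $|\cdot|_p$ is at most $1-\eta\mu(1-\gamma/2)$. With $\rho_1=1-\gamma\eta\mu/2$, the recursion (11) gives

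$$
|E^{t+1}|_p\le\rho_1|E^t|_p+6\sqrt2\,\eta\mu(\rho^tx+y)\omega.
$$

Iterate this inequality, using $\rho_1\le\rho$ and

$$
\sum_{j<t}\rho_1^{t-1-j}\rho^j\le\frac{6\rho^t}{\gamma\eta\mu},\qquad \sum_{j\ge0}\rho_1^j=\frac2{\gamma\eta\mu}.\qquad ∎
$$
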